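\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Circumcentering Reflections for a Line and a Plane Curve:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The circumcentering reflection method (CRM) is a relative of the Douglas--Rachford method that seeks a common point of two sets. When the sets are a line and the graph of a function, Dizon, Hogan, and Lindstrom proved that it converges locally, at a quadratic, superlinear, or linear rate according to how the sets meet. We give a short proof of their theorem. One step of CRM multiplies the error by exactly $(1-q/s)/(1+qs)$, where $s$ is the slope of a tangent and $q$ is the slope of a chord. All the rates can be read from this quotient, including the rate at a vertical tangent, where Newton--Raphson method may fail. Only elementary calculus is needed, and the regions of convergence we obtain contain the original ones.
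\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C26, 65K10, 65H05

\section{Introduction}\label{s:intro}

Given subsets $A$ and $B$ of a Euclidean space, the \emph{feasibility problem} is to
\begin{equation*}
	\text{find }\ \vec{x}\in A\cap B.
\end{equation*}
When nearest point maps $P_A$ and $P_B$ are available, one may try the Douglas--Rachford method (DR) \cite{DR,LM}, which repeatedly applies
\begin{equation*}
	T_{A,B}:=\tfrac12(\Id+R_BR_A),\quad\text{where}\quad R_S:=2P_S-\Id.
\end{equation*}
A curve and a line form a standard test case for such methods in the absence of convexity. Borwein and Sims \cite{BS} proved local convergence of DR for a sphere and a line. Benoist \cite{Benoist} settled the global question with a Lyapunov function, and Dao and Tam \cite{DT} carried that technique over to graphs of functions.

Behling, Bello Cruz, and Santos \cite{BBS} proposed to replace the DR update by the circumcenter of $\vec{x}$, $R_A\vec{x}$, and $R_BR_A\vec{x}$. The resulting method, CRM, was analysed for a convex set and an affine subspace in \cite{ABBIS,BBSconvex}. Dizon, Hogan, and Lindstrom \cite{DHL} took up the nonconvex problem in which $A$ is a graph in $\R^2$ and $B$ is the horizontal axis. Their main theorem \cite[Theorem~5.6]{DHL} gives local convergence and rates in four configurations. It allows the curve to have a corner or a cusp at the solution, or to be tangent to the line.

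Fast rates are known for several neighbouring algorithms under regularity assumptions that exclude these possibilities. Schost and Spaenlehauer \cite{SS} and Pang \cite[Theorem~4.5]{Pang} study methods built from tangent spaces at projected points. Collard and Lindstrom \cite{CL} treat the Lyapunov surrogate method for an analytic graph that crosses a line transversally, and Bello-Cruz \cite{BC} treats centralized CRM for smooth convex sets under an error bound.

\subsubsection*{Goal}

We aim to prove all four parts of \cite[Theorem~5.6]{DHL} from the definition of the method, with as little apparatus as possible. The formulas that we use for a single step are known \cite{ABBIS,DHL}, and their quotient was used for convex tangential problems in \cite{ABBIS}. Our contribution is to show that this quotient suffices for the whole nonconvex theorem.

\subsection{Outline}

Section~\ref{s:prelim} defines the iteration. In Section~\ref{s:curves}, we compare our argument with the earlier ones, compute one step of CRM (Lemma~\ref{lem:step}), and deduce the theorem (Theorem~\ref{thm:main}). Two examples then show the limits of what can be claimed. Section~\ref{s:conclusion} concludes. Numbered results in \cite{ABBIS,DHL,Pang} refer to the arXiv versions.

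\section{Preliminaries}\label{s:prelim}

We work in $\R^2$. For a set $S$, the symbol $P_S\vec{x}$ denotes a point of $S$ nearest to $\vec{x}$. There may be several, and all of our estimates hold uniformly over the choice.

Suppose that $\vec{x}_n\to\vec{0}$. The convergence is \emph{finite} if $\vec{x}_n=\vec{0}$ for all large $n$. Otherwise, it is \emph{linear} if $\limsup_n\|\vec{x}_{n+1}\|/\|\vec{x}_n\|<1$, \emph{superlinear} if this upper limit is $0$, and \emph{quadratic} if $\|\vec{x}_{n+1}\|/\|\vec{x}_n\|^2$ is bounded.

\subsection{Circumcentering}

Three points $\vec{u},\vec{v},\vec{w}$ that are not colinear lie on a unique circle, whose center $C(\vec{u},\vec{v},\vec{w})$ belongs to the perpendicular bisector of each pair. Following \cite[Section~3]{DHL}, we take a DR step in the degenerate case:
\begin{equation*}
	C_T\vec{x}:=\begin{cases}
		C(\vec{x},R_A\vec{x},R_BR_A\vec{x}) & \text{if these three points are not colinear,}\\
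		T_{A,B}\vec{x} & \text{if they are.}
	\end{cases}
\end{equation*}
The CRM sequence started at $\vec{x}_0$ is given by $\vec{x}_{n+1}:=C_T\vec{x}_n$. Every point of $A\cap B$ is fixed by $C_T$.

\section{A plane curve and a line}\label{s:curves}

From now on, $\theta:\R\to\R$ is a function with $\theta(0)=0$, and
\[
	A:=\{(t,\theta(t))\mid t\in\R\},\qquad B:=\R\times\{0\}.
\]

\subsubsection*{Comparison with earlier approaches}

A step of CRM from $(x,0)$ has two stages. Projection onto $A$ replaces the abscissa $x$ by an abscissa $y$, and a Newton--Raphson step from $y$ produces the new abscissa $x_+$.

This description is due to \cite[Theorem~4.2]{DHL}, where it is derived for hypersurfaces from a subdifferential formula in \cite{DT}. The convergence proof in \cite{DHL} then compares the Newton--Raphson steps from $y$ and from $x$ (Lemma~5.4), and appeals to two results on the rate of Newton--Raphson method (Lemmas~5.1 and~5.2). That method can diverge at a vertical tangent, so the concave cases receive a further argument (Lemma~5.5). It involves an auxiliary point, the generalized angle bisector theorem, and a series of angle estimates. We know of no other proof of the full theorem.

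The argument closest to ours is that of Arefidamghani, Behling, Bello-Cruz, Iusem, and Santos. For a radial convex function whose graph touches a hyperplane at its minimum, the proof of \cite[Proposition~4.6]{ABBIS} contains both formulas in \eqref{e:step} below. For analytic functions of that kind, they obtain the linear rate $1-1/m$ \cite[Corollary~4.7 and Proposition~4.8]{ABBIS}, and our computation of that rate is essentially theirs. They also prove superlinear convergence for a family of convex problems without tangency.

At a tangential intersection, the factor $y/x$ contributed by the projection tends to $1$ and has no effect on the rate. At a vertical tangent, we will see that it is small enough to absorb any overshoot of the Newton--Raphson step. Keeping this factor makes all four of the lemmas just mentioned unnecessary.

\subsection{Basic conditions}\label{s:basic}

Call $t\mapsto|\theta(t)|$ the \emph{right branch} and $t\mapsto|\theta(-t)|$ the \emph{left branch}. A branch $f$ satisfies the \emph{basic conditions} with radius $\epsilon>0$ if
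\begin{enumerate}[label=(B\arabic*)]
	\item\label{b1} $f$ is continuous;
	\item\label{b2} $f'$ exists and is positive on $\left]0,2\epsilon\right]$.
\end{enumerate}
By \ref{b1}, each point of $B$ has a nearest point in $A$. The basic conditions of \cite[Section~5.2]{DHL} imply ours with the radius $\epsilon=\epsilon_f$ defined there. Indeed, they provide continuity and a nonvanishing derivative on $\left]0,2\epsilon_f\right]$. That derivative has constant sign by Darboux's theorem, and the sign is positive because $f\geq0=f(0)$.

The theorem concerns the following four kinds of branch. In each of them the basic conditions are assumed, derivatives at $0$ are taken from the right, and
\[
	L:=\lim_{t\downarrow0}f'(t)\in[0,\infty].
\]
The limit exists because $f'$ is monotone near $0$, and it equals $f'(0)$ by the mean value theorem.
\begin{enumerate}[label=(\roman*)]
	\item\label{c1} $f''<0$ on $[0,\epsilon]$, and $0<L<\infty$.
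	\item\label{c2} $f''<0$ on $\left]0,\epsilon\right]$, and $L=\infty$.
	\item\label{c3} $f''>0$ on $[0,\epsilon]$, and $0<L<\infty$.
	\item\label{c4} $f''>0$ on $\left]0,\epsilon\right]$, $L=0$, and $f$ agrees on $\left]0,\epsilon\right]$ with a function $h\in C^m[-\epsilon,\epsilon]$ that has a root of multiplicity $m$ at $0$.
\end{enumerate}
These are the cases $(i)^\dagger$--$(iv)^\dagger$ of \cite{DHL}, except that we ask nothing of $f''(0)$ in \ref{c2} and \ref{c4}.

\subsection{Convergence of CRM}

We first compute one step, which is pictured in Figure~\ref{fig:step}.

\begin{figure}[ht]
	\centering
	\begin{tikzpicture}[scale=2.6]
		\draw (-0.8,0) -- (2,0) node[right] {$B$};
		\draw[blue,domain=0:1.16,smooth,variable=\u] plot ({\u*\u*\u},{\u*\u});
		\node[blue,right] at (1.56,1.35) {$A$};
		\draw (1.6667,0) -- (1,1) -- (-0.5,0);
		\draw[red,dashed] (0,0) -- (1,1);
		\draw[dotted] (1,1) -- (1,0);
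		\fill (1.6667,0) circle (0.015) node[below] {$(x,0)$};
		\fill (1,0) circle (0.015) node[below] {$(y,0)$};
		\fill (0,0) circle (0.015) node[below] {$\vec{0}$};
		\fill (-0.5,0) circle (0.015) node[below] {$(x_+,0)$};
		\fill (1,1) circle (0.015) node[above left] {$P_A\vec{x}$};
		\node[above left] at (0.1,0.4) {slope $s$};
		\node[red,below right] at (0.4,0.4) {slope $q$};
	\end{tikzpicture}
	\caption{A step of CRM follows the normal to the curve and returns along the tangent. The chord is dashed.}\label{fig:step}
\end{figure}

\begin{lemma}[One step in terms of two slopes]\label{lem:step}
	Let $f=|\theta|$ satisfy the basic conditions, let $\vec{x}=(x,0)$ with $0<x\leq\epsilon$, and write $P_A\vec{x}=(y,\theta(y))$. Then $C_T\vec{x}=(x_+,0)$, where either $y=x_+=0$, or $0<y<x$ and
	\begin{equation}\label{e:step}
		x=y\,(1+qs),\qquad x_+=y\,(1-q/s),
	\end{equation}
	with $s:=f'(y)>0$ and $q:=f(y)/y>0$.
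\end{lemma}

\begin{proof}
	The number $y$ minimizes $D(t):=(t-x)^2+f(t)^2$ over $\R$. From $D(y)\leq D(0)=x^2$ we get $0\leq y\leq2x\leq2\epsilon$. The points $R_A\vec{x}$ and $R_BR_A\vec{x}$ are $(2y-x,\pm2\theta(y))$. If $y=0$, both equal $-\vec{x}$, and so $C_T\vec{x}=T_{A,B}\vec{x}=\vec{0}$.

	If $y>0$, then $s$ and $f(y)$ are positive by the basic conditions, and $D'(y)=0$ reads
	\[
		x-y=f(y)\,s>0.
	\]
	The two reflected points are therefore distinct, and the vertical line through them misses $\vec{x}$. Hence $C_T\vec{x}$ is the circumcenter. It lies on their perpendicular bisector $B$, so it has the form $(x_+,0)$. It also lies on the bisector of $\vec{x}$ and $R_A\vec{x}$, whose midpoint is $P_A\vec{x}$, so
	\[
		0=\langle \vec{x}-P_A\vec{x},\,C_T\vec{x}-P_A\vec{x}\rangle=(x-y)(x_+-y)+f(y)^2.
	\]
	Thus $x=y+f(y)s$ and $x_+=y-f(y)/s$. Substituting $f(y)=qy$ gives \eqref{e:step}.
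\end{proof}

\begin{theorem}[{Dizon, Hogan, and Lindstrom \cite[Theorem~5.6]{DHL}}]\label{thm:main}
	Let $(\vec{x}_n)$ be the CRM sequence started at $\vec{x}_0=(x_0,0)$.
	\begin{enumerate}[label=(\Roman*)]
		\item\label{t1} Suppose that both branches satisfy \ref{c1}, and let $K>1$. There exists $\delta\in\left]0,\epsilon\right]$ such that
		\begin{equation}\label{e:delta}
			\|C_T(x,0)\|\leq|x|/K\quad\text{whenever}\quad|x|\leq\delta.
		\end{equation}
		For any such $\delta$ and any $x_0\in[-\delta,\delta]$, we have $\|\vec{x}_{n+1}\|\leq\|\vec{x}_n\|/K$ for all $n$, and the convergence of $\vec{x}_n$ to $\vec{0}$ is finite or quadratic.
		\item\label{t2} If both branches satisfy \ref{c2}, then the same conclusions hold with ``superlinear'' in place of ``quadratic''.
		\item\label{t3} If the right branch satisfies \ref{c3} and $x_0\in[0,\epsilon]$, then $\vec{x}_n\to\vec{0}$, and the convergence is finite or quadratic.
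		\item\label{t4} If the right branch satisfies \ref{c4} and $x_0\in[0,\epsilon]$, then $\vec{x}_n\to\vec{0}$, and the convergence is either finite, or linear with $\|\vec{x}_{n+1}\|/\|\vec{x}_n\|\to1-1/m$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Reflection in the vertical axis exchanges the branches, so it is enough to estimate steps from $(x,0)$ with $0<x\leq\epsilon$. A step with $y=0$ lands on the fixed point $\vec{0}$, which satisfies the bound in \eqref{e:delta} and makes the convergence finite. For every other step, Lemma~\ref{lem:step} gives $0<y<x$ and
	\begin{equation}\label{e:ratio}
		\frac{x_+}{x}=\frac{1-q/s}{1+qs}.
	\end{equation}
	By the mean value theorem, $q=f'(\xi)$ for some $\xi\in\left]0,y\right[$. Hence $q$ and $s$ both tend to $L$ as $x\downarrow0$.

	\medskip\noindent\textbf{Rates.} In cases \ref{c1} and \ref{c3}, the existence of $f''(0)$ gives $f'(t)=L+O(t)$. Thus $s-q=O(x)$, and since $s\to L>0$,
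	\[
		\frac{|x_+|}{x}\leq\frac{|s-q|}{s}=O(x).
	\]
	In case \ref{c2}, both slopes tend to infinity, and so
	\[
		\frac{|x_+|}{x}\leq\frac{1+q/s}{qs}=\frac1{qs}+\frac1{s^2}\to0.
	\]
	In case \ref{c4}, Taylor's formula for $h$ and $h'$ gives $q\sim cy^{m-1}$ and $s\sim mcy^{m-1}$, where $c=h^{(m)}(0)/m!\neq0$. Since $qs\to L^2=0$,
	\[
		\frac{x_+}{x}\to1-\frac1m.
	\]
	These are the asserted rates, once we know that $\vec{x}_n\to\vec{0}$.

	\medskip\noindent\textbf{Convergence.} In \ref{t1} and \ref{t2}, we have just shown that $x_+/x\to0$ from both sides, so \eqref{e:delta} holds for some $\delta$. For any such $\delta$, the map $C_T$ sends $[-\delta,\delta]\times\{0\}$ into itself and divides norms by at least $K$, as required.

	In \ref{t3} and \ref{t4}, $f'$ is increasing, so $q<s$, and \eqref{e:step} gives $0<x_+<y<x$. Unless the convergence is finite, the abscissas $x_n$ of the iterates and $y_n$ of their projections therefore decrease to a common limit $\ell\in\left[0,\epsilon\right[$. If $\ell$ were positive, passing to the limit in $x_{n+1}=y_n-f(y_n)/f'(y_n)$ would give $f(\ell)=0$, whereas $f>0$ on $\left]0,\epsilon\right]$. Hence $\ell=0$.
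\end{proof}

The proof is now complete, and the rest of this section is commentary on it.

\begin{remark}[Nothing in the original statement is lost]
	In \ref{t1} and \ref{t2}, take $\epsilon$ to be the smaller of the two radii $\epsilon_f$. The region in \cite{DHL} has as its radius the minimum of $\epsilon$ and two numbers whose defining property is the bound in \eqref{e:delta}, one for each side of $0$. It is therefore one of our admissible values of $\delta$. In \ref{t3} and \ref{t4}, the region in \cite{DHL} is $[0,\epsilon_f]$ intersected with a neighbourhood supplied by the theory of Newton--Raphson method, while we allow all of $[0,\epsilon_f]$. The $C^2$ extensions used in \cite[Lemma~5.1]{DHL} are not needed.
\end{remark}

\begin{remark}[Angles and an explicit radius]
	With $\alpha:=\arctan s$ and $\beta:=\arctan q$, identity \eqref{e:ratio} becomes
	\[
		\frac{x_+}{x}=\frac{\tan(\alpha-\beta)}{\tan\alpha}.
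	\]
	For a concave branch, $\alpha<\beta\leq\varphi:=\arctan L$, and so $|x_+|/x\leq\tan(\varphi-\alpha)/\tan\alpha$. This is the estimate that the angle bisector construction of \cite[Lemma~5.5]{DHL} produces. Its right side decreases as $s$ grows, and $s\geq f'(\delta)$ when $x\leq\delta\leq\epsilon$. Consequently, \eqref{e:delta} holds as soon as both branches satisfy
	\[
		K\tan\bigl(\varphi-\arctan f'(\delta)\bigr)\leq f'(\delta).
	\]
	At a vertical tangent, $\varphi=\pi/2$ and the condition is just $f'(\delta)\geq\sqrt{K}$.
\end{remark}

\subsection{Examples}

\begin{enumerate}
	\item Let $\theta(t)=\operatorname{sgn}(t)|t|^a$ with $1/2\leq a<1$, so that \ref{t2} applies. Formulas \eqref{e:step} become
	\[
		x=y+ay^{2a-1},\qquad x_+=(1-1/a)\,y.
	\]
	For $a=1/2$, this is the example from \cite{DHL} on which Newton--Raphson method cycles. Minimizing $(t-x)^2+|t|$ gives $y=\max\{x-1/2,0\}$, so CRM reaches $\vec{0}$ after exactly $\lceil2|x_0|\rceil$ steps.

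	For $a>1/2$, we have $y>0$, because $(t-x)^2+t^{2a}<x^2$ for small $t>0$. Then
	\[
		|x_+|\sim(1/a-1)\,(x/a)^{1/(2a-1)}\quad\text{as }x\downarrow0.
	\]
	The exponent tends to $1$ as $a\uparrow1$. Thus ``superlinear'' in \ref{t2} cannot be replaced by any fixed order greater than one.

	\item Let $\theta(t)=|t|\pm|t|^{3/2}$. For small $\epsilon$, the branches meet every requirement of \ref{c1} (minus sign) or \ref{c3} (plus sign), except that $f''(0)$ does not exist. Here $y>0$, since $D$ has right derivative $-2x$ at $0$. We have $L=1$ and $s-q=\pm\frac12\sqrt{y}$, so \eqref{e:step} gives $|x_+|\sim\frac12(x/2)^{3/2}$. The quadratic rate would therefore be false if the endpoint $0$ were omitted from \ref{c1} or \ref{c3}.
\end{enumerate}

\section{Conclusion}\label{s:conclusion}

The convergence theorem of \cite{DHL} amounts to the behaviour of the quotient \eqref{e:ratio} as the slopes of the tangent and the chord approach their common limit. The numerator is the error factor of a Newton--Raphson step, and it determines the order of convergence when that limit is finite. The denominator is the gain from projecting onto the curve first. When the limit is infinite, the denominator dominates, which explains why CRM succeeds at roots where Newton--Raphson method does not.

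\end{document}
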